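# Piecemeal Learning by Cutting the Search Stack

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Betke, Rivest, and Singh that a city-block graph of radius $r$ can be learned in linear time in phases of at most $(2+\alpha)r$ steps, for any constant $\alpha>0$. The algorithm is depth-first search with one added operation, which cuts a stack in two. The proof uses no geometry: it applies to every connected bipartite graph, and to every connected graph when $\alpha r\ge 2$. Separately, we give a short proof that a city-block graph can be searched in linear time by a learner that always knows a shortest path home.

## 1 Introduction

We consider a learner that must traverse every edge of an unknown graph $G=(V,E)$, but must come back to its start vertex after a limited number of steps. A robot with a small battery is an example.

Betke, Rivest, and Singh [1] posed this problem of *piecemeal search*. Their main theorem is that $O(|E|)$ steps suffice on city-block graphs, which are grids with rectangular obstacles. They give two algorithms, based on wavefronts and on rays. Both rest on an analysis of shortest paths around obstacles.

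For arbitrary graphs, Awerbuch, Betke, Rivest, and Singh [2] obtained $O(|E|+|V|^{1+o(1)})$ steps, Awerbuch and Kobourov [3] obtained $O(|E|+|V|\log^2|V|)$, and Duncan, Kobourov, and Kumar [4] obtained $O(|E|)$. The last of these is the closest earlier work. Its algorithm covers the unfinished vertices by trees. It repeatedly selects the closest tree, prunes it, extends it by depth-bounded search, and merges trees that meet. The analysis keeps the trees disjoint and large enough to pay for the trips to them. The same technique is adapted in [5].

This paper contributes a simpler algorithm and proof. From [4] we take two ideas: covering the unfinished vertices by connected pieces, and working on the closest piece first. Dividing a depth-first search among phases goes back to the off-line algorithm of [1]; see also [6] for trees. Our pieces are just search stacks. They may overlap and have any length, so there is no depth bound, pruning, merging, or size invariant. One count replaces all of these: *$t$ cuts provide $2t$ phases of work but only $t+1$ stacks, so at least $t-1$ phases use their full allowance.*

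The algorithms of [1] have the further property that the learner always knows a shortest path home. Our proof of the main theorem does not need this property, but we also recover it, by a second and independent argument. That argument reorganizes the ray algorithm; its four regions, its rays, and its meeting points all come from [1]. We make no attempt to match the best constant factors claimed in [1] or [4].

The paper is organized as follows. Section 2 fixes the model. Section 3 contains the entire proof of the main theorem. Sections 4 and 5 treat the additional shortest-path property. Section 6 concludes. No proof uses a result from another paper.

## 2 The formal model

We use the model of [1]. The environment is a finite connected undirected graph $G=(V,E)$ with at least one edge and a start vertex $s$. We write $d[v]$ for the distance from $s$ to $v$, and $r=\max_v d[v]$ for the *radius*.

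The learner recognizes vertices it has visited. At its current vertex it can tell the incident edges apart, and it knows which of them are *explored*, that is, already traversed. Each traversal costs one step, and computation is free.

A *piecemeal search* explores every edge in a sequence of *phases*. Each phase is a walk from $s$ to $s$ of at most $B=(2+\alpha)r$ steps, where $\alpha>0$. The learner is told $B$, but neither $r$ nor $\alpha$. A search is *linear-time* if it takes $O(|E|)$ steps for fixed $\alpha$. It is *optimally interruptible* if the explored edges always contain a shortest path of $G$ from the learner's position to $s$.

A vertex is *open* if it has been visited and has an unexplored edge. Since $G$ is connected, exploration is complete exactly when no vertex is open.

### 2.1 City-block graphs

Tile a rectangle by axis-parallel rectangles with integer corners, called *faces*. The lattice points and unit segments on the boundaries of the faces form a *city-block graph*. Faces larger than $1\times1$ are the obstacles. The learner sees the compass direction of each incident edge.

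Section 3 uses only one fact about these graphs: as subgraphs of the square grid, they are bipartite. It also covers a grid with a single row or column. We ignore that degenerate case in Sections 4 and 5, since depth-first search is optimally interruptible on a path.

## 3 Piecemeal search on general graphs

Depth-first search can reach a vertex by a route so long that the learner cannot afford to go back and resume there. However, some open vertex always lies within $r$ explored steps of $s$. We cut the search stack at such a vertex and resume the search from there on both halves.

### 3.1 Description of the algorithm

A *stack* is a sequence of visited vertices in which consecutive vertices are joined by explored edges. Its last vertex is its *top*. A vertex may occur several times in a stack, and in several stacks.

To *run* a stack, the learner stands at its top and repeats the following step of depth-first search.

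- If the top is open, traverse one of its unexplored edges and push the other endpoint, whether or not it was visited before. This is a *forward move*.
- Otherwise pop the top. If the stack is now empty, discard it. If not, walk to the new top. This is a *backward move*.

To *cut* the stack $\langle x_0,\dots,x_p\rangle$ at $x_i$ is to replace it by the two stacks
$$\langle x_0,x_1,\dots,x_i\rangle\qquad\text{and}\qquad\langle x_p,x_{p-1},\dots,x_i\rangle .$$
Both have top $x_i$. Cutting takes no steps.

```
CUT-AND-RESUME(s, B)
1  begin with the single stack ⟨s⟩
2  while some vertex is open
3      let Q be a shortest explored path from s to the set of
           open vertices, and let v be its last vertex
4      choose a stack containing v and cut it at v
5      for each of the two resulting stacks S
6          walk along Q to v
7          run S until it is empty or ⌊B/2⌋ − |Q| moves have been made
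8          return to s by retracing the steps of lines 6 and 7
```

Here $|Q|$ is the number of edges of $Q$. We call one iteration of the while loop a *round*. Each execution of lines 6–8 is a phase, so a round has two phases.

### 3.2 Correctness of the algorithm

**Lemma 1** *Every open vertex lies on a stack.*

**Proof:** A vertex is on a stack when it is first visited. Cuts lose no vertices. A vertex is popped only when it is not open, and it never becomes open again. □

**Lemma 2** *In line 3 we have $|Q|\le r$, and $|Q|\le r-1$ if $G$ is bipartite.*

**Proof:** Let $e$ be an unexplored edge, and let $u$ be an endpoint of $e$ nearest to $s$. Then $d[u]\le r$. If $G$ is bipartite, the endpoints of $e$ have different distances, so $d[u]\le r-1$. Follow a shortest path from $s$ to $u$ and then $e$, stopping just before the first unexplored edge. This gives an explored path of length at most $d[u]$ to an open vertex. □

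Let $k=\lfloor B/2\rfloor-r+1$ if $G$ is bipartite, and $k=\lfloor B/2\rfloor-r$ otherwise. By Lemma 2, line 7 always allows at least $k$ moves. In the bipartite case $k>\alpha r/2$. In the other case $k=\lfloor\alpha r/2\rfloor$, which is at least $\alpha r/4$ provided $\alpha r\ge2$.

**Theorem 1** *If $G$ is bipartite or $\alpha r\ge2$, then* CUT-AND-RESUME *is a piecemeal search of $G$.*

**Proof:** Line 4 can be carried out by Lemma 1. Each phase is a walk of at most $\lfloor B/2\rfloor$ steps followed by its reverse. Since $k\ge1$ and $v$ is open, each round explores a new edge. So the algorithm stops, and it does so only when no vertex is open. □

### 3.3 Efficiency of the algorithm

**Theorem 2 (Main theorem)** *For every $\alpha>0$,* CUT-AND-RESUME *performs a piecemeal search of any city-block graph, and indeed of any connected bipartite graph, in at most $(4+16/\alpha)|E|$ steps. On an arbitrary connected graph with $\alpha r\ge2$, it takes at most $(4+32/\alpha)|E|$ steps.*

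**Proof:** There are at most $|E|$ forward moves, since each explores a new edge. The total number of edges along the stacks, counted with multiplicity, starts at zero. It rises by one with a forward move, falls by one with a backward move, and is unchanged by a cut. So there are at most $|E|$ backward moves, and line 7 makes at most $2|E|$ moves in all.

Suppose there are $t$ rounds, and hence $2t$ phases. We begin with one stack and each cut adds one, so at most $t+1$ phases empty a stack. The remaining phases, at least $t-1$ of them, make at least $k$ moves each. Therefore
$$(t-1)\,k\le 2|E| .$$

Each move is retraced once, and each round traverses its path $Q$ four times. In the first round $|Q|=0$, and in the others $|Q|\le r$. The total number of steps is thus at most
$$4|E|+4r(t-1)\le\left(4+\frac{8r}{k}\right)|E| .$$
The two lower bounds on $k$ give the two claims. □

This completes the proof of the main theorem.

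## 4 Shortest paths in city-block graphs

We turn to optimal interruptibility, for which we need some geometry. From now on $G$ is a city-block graph.

### 4.1 The four regions

Because the faces are rectangles, every vertex except the northeast corner of $G$ has an edge going north or east. The learner can therefore walk from $s$ to that corner using only these two directions. Fix such a monotone path to each of the four corners, and call these the *dividing paths*. Being monotone, they are shortest paths. Their lengths add up to the perimeter of the outer rectangle, which is at most $|E|$.

The dividing paths cut the rectangle into four closed regions. The *northern region* consists of the points on or above the two paths to the northern corners. We describe only this region. All definitions and arguments apply to the other three after rotation.

A point of the northern region that is off the dividing paths has more of the region immediately below it. Consequently, the vertices and edges of the region that are off the dividing paths are partitioned into *pieces* of two kinds:

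- a vertical edge off the dividing paths, together with its upper endpoint;
- the top side of a face of the region, without its two corners.

Indeed, a horizontal edge belongs to the top side of the face below it. A vertex with no edge going down is interior to the top side of the face below it.

### 4.2 Distances within a region

The next lemma is what we need from Section 4 of [1]. We prove it by guessing the distances and checking the guess.

**Lemma 3** *In the northern region the following hold.*

*(a) If a vertical edge has lower end $v$ and upper end $w$, then $d[w]=d[v]+1$.*

*(b) If $u_0,\dots,u_m$ is the top side of a face, from west to east, then*
$$d[u_i]=\min\{\,d[u_0]+i,\ d[u_m]+m-i\,\}.$$

**Proof:** Define labels $\ell$ by setting $\ell=d$ on the dividing paths and using (a) and (b), with $\ell$ in place of $d$, to label the pieces. In each region proceed upward row by row, applying (a) before (b) within a row. Rule (a) then holds for every vertical edge of the region, including those on its dividing paths. Every label is the length of a walk from $s$, so $\ell\ge d$.

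To prove $\ell\le d$, it suffices to show that $\ell$ changes by at most one along every edge. This is clear for the dividing paths and for vertical edges. For top sides of faces we use induction on height.

Consider a face of width $m$ and height $h$. Each edge of its bottom side lies on a dividing path or on a lower top side. Hence the labels of its bottom corners differ by at most $m$. By (a), each top corner has a label exactly $h$ larger than the corner below it, so $|\ell[u_0]-\ell[u_m]|\le m$. It follows that the formula in (b) is also valid for $i=0$ and $i=m$. That formula changes by at most one from $i$ to $i+1$, as required. □

## 5 An optimally interruptible search

### 5.1 Description of the search

The *base* of a vertical piece is the lower endpoint of its edge. The base of a top side consists of the other three sides of its face. A piece is *ready* once every vertex of its base has been visited and every edge of its base explored.

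The learner can recognize ready pieces. It knows the dividing paths and the directions of all edges at visited vertices, so it can trace the sides of a face on its map.

From any vertex $v$ of its base, a ready piece is explored by the following *tour*, which ends at $v$.

- For a vertical piece, go up the edge and come back.
- For a top side $u_0,\dots,u_m$, let $j\le m$ be the largest index with $d[u_0]+j\le d[u_m]+m-j$. Walk along the base to $u_0$, then along the top to $u_j$ and back to $u_0$. Circle the face once counterclockwise, so that the top is traversed from $u_m$ to $u_0$. Return along the base to $v$.

The tour of a top side takes at most three times the perimeter of its face. The circuit takes one perimeter, and the remaining steps take at most two.

The search first walks out and back along each dividing path. It then repeats that walk, obeying one recursive rule:

> Whenever the learner stands on the base of a ready piece whose tour has not been begun, it suspends its current walk, makes that tour under this same rule, and then resumes.

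### 5.2 Correctness and efficiency of the search

**Theorem 3** *On a city-block graph, this search is optimally interruptible, explores every edge, and takes at most $12|E|$ steps.*

**Proof:** We claim that each vertex other than $s$ is first entered from a vertex one step closer to $s$. This is clear on the dividing paths. A tour stays within its piece and its already explored base, so any other vertex is first entered during the tour of its own piece.

For a vertical piece the claim is Lemma 3(a). On a top side, the new vertices up to $u_j$ are entered from the west and the rest from the east, so the claim is Lemma 3(b). By induction, the explored edges contain a shortest path from $s$ to every visited vertex. This proves optimal interruptibility. It also shows that the learner knows $d[u_0]$ and $d[u_m]$ when it needs to compute $j$.

No piece is toured twice. The dividing paths cost at most $4|E|$ steps, and the vertical pieces at most $2|E|$. The perimeters of the faces add up to at most $2|E|$, so the top sides cost at most $6|E|$. In particular, the search terminates.

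Every piece that becomes ready is toured. If it is ready after the first walk along the dividing paths, then the second walk reaches its base. If it becomes ready later, then the learner is standing on its base at that moment, and the rule applies.

Finally, suppose some piece is never toured, say in the northern region. Choose one whose highest point is as low as possible, preferring vertical pieces in a tie. Its base lies in the union of the dividing paths, lower pieces, and vertical pieces that reach the same height. All of these are explored. So the piece becomes ready, a contradiction. □

The interruption scheme of [1] makes this search piecemeal as well. We include the argument for completeness.

**Theorem 4** *For every $\alpha>0$, city-block graphs have an optimally interruptible piecemeal search that takes at most $12(1+4/\alpha)|E|$ steps.*

**Proof:** In the search above, the learner knows the distance of each vertex before stepping onto it. In each phase it takes a shortest explored path to the place where it stopped. It continues the search for as long as the next step would still let it finish the phase within $B$ steps, and then takes a shortest explored path home.

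Every phase but the last advances the search by more than $\alpha r-1$ steps. It also advances it by at least one step, because $d[u]+1+d[w]\le2r$ for every edge $\{u,w\}$ of a bipartite graph. So it advances the search by at least $\alpha r/2$ steps. There are therefore at most $24|E|/(\alpha r)$ interruptions, and each costs at most $2r$ steps. □

## 6 Conclusions

Linear-time piecemeal search of city-block graphs follows from cutting depth-first search stacks and counting the resulting phases. Geometry enters only if the learner must also know a shortest path home at all times. Two questions remain outside the scope of this paper:

- How far can the constants in Theorem 2 be lowered? Devismes, Dieudonné, and Labourel [7] show that $|E|+O(|V|)$ steps cannot be achieved on arbitrary graphs.
- Which other classes of graphs have a linear-time optimally interruptible search?
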